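# The Limits of Nesting by Fare Order: A Sharp Cubic Lower Bound for Regular Choice Models with Small Shares and Incomplete Recapture

Claude

*Autonomous unpublished manuscript*

Talluri and van Ryzin (2004) showed that nesting by fare order is optimal for every fare vector under independent demand and under the multinomial logit model. They asked which other choice models behave this way. We prove a converse for all regular models in which at least a fixed fraction κ > 0 of a closed product's sales is lost. Call a model *aggregative* if the purchase probability of each offered product is a nonincreasing function of the total purchase probability. Let D be the largest violation of this property over pairs of offer sets, and let δ be the largest purchase probability of a single product. Let L be the loss per arrival from nesting by fare order, in the worst case over fares in [0, 1]. We show that D ≤ C(L^{1/3} + δ^{1/2}), where C depends only on κ, and that L ≤ max{D, δ}. Thus, as individual shares vanish, nesting by fare order is nearly optimal for all fares exactly when D is small. Examples show that both exponents are best possible among regular models and that the assumption κ > 0 cannot be dropped.

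*Key words:* revenue management; discrete choice; nesting by fare order; revenue-ordered assortments; marginal distribution model; lower bounds

## 1. Introduction and Overview

A bid price control opens the products whose fares exceed a threshold, so its offer sets are nested by fare order. Once customers choose among products, this restriction can cost revenue. Talluri and van Ryzin (2004) gave a majorization condition under which it costs nothing for a given ordering of the fares. They verified the condition for independent demand and for the multinomial logit (MNL) model, where it holds however the fares are ordered. Their conclusion asks for other classes of models in which nesting by fare order is optimal.

One line of later work supplies sufficient conditions. Examples are the special logit mixtures of Rusmevichientong et al. (2014) and, within each nest, the nested logit models of Davis et al. (2014). Closest to our work is that of Sun et al. (2020) on the marginal distribution model (MDM) of Natarajan et al. (2009), a class that contains the additive perturbed utility model of Fudenberg et al. (2015). They give a sufficient condition for a fare-ordered set to be optimal in this class, and prove that the best such set always earns at least half the optimum.

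A second line gives worst-case ratios over large classes. Aouad et al. (2018) do so for random utility models, and Berbeglia and Joret (2020) find the exact ratios for regular models. Their negative results exhibit particular models in which fare order performs badly. They do not say what a model must look like if fare order performs well.

We answer that question for regular models with small individual shares and incomplete recapture. Under independent demand and MNL, the sales of an open product depend on the offer set only through the total probability of purchase. We call such models aggregative; apart from boundary cases, they are the MDMs. With L, D, δ and κ as defined in §§2–3, we prove

$$
\Big[\Big(\frac{\kappa^5 D}{2700}-\sqrt{\delta}\Big)^{+}\Big]^{3}\;\le\; L\;\le\;\max\{D,\delta\}. \tag{1}
$$

The upper bound is a short extension of known arguments. The lower bound is the main result. It applies to each model individually, assumes no functional form or smoothness, and does not depend on the number of products. We know of no earlier bound of this kind. We have not optimized the constant, and the bound is informative only when δ is small. The cube and the square root, however, cannot be improved.

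We define the model in §2. In §3 we introduce aggregative models, prove the upper bound, and give an exact converse in a special case. The lower bound is proved in §4, the matching examples are in §5, and §6 concludes.

## 2. Model

The set of products is $N=\{1,\dots,n\}$. A customer who is offered $S\subseteq N$ buys product $j$ with probability $P_j(S)$, which is zero for $j\notin S$. For a set $B$ and a fare vector $r\ge0$, write

$$
P_B(S)=\sum_{j\in B}P_j(S),\qquad Q(S)=P_S(S)\le1,\qquad R_r(S)=\sum_{j\in S}r_jP_j(S).
$$

The choice probabilities are held fixed as $r$ varies. Unless stated otherwise, we make two assumptions.

**Assumption 1 (Regularity).** If $S\subseteq T$, then $Q(S)\le Q(T)$, and $P_j(T)\le P_j(S)$ for all $j\in S$.

**Assumption 2 (Incomplete recapture).** There is a $\kappa\in(0,1]$ such that $Q(S)-Q(S\setminus\{j\})\ge\kappa P_j(S)$ whenever $j\in S$.

Every random utility model is regular. The second assumption says that when a product is closed, the other products recapture at most a fraction $1-\kappa$ of its sales. It holds with $\kappa=1$ for independent demand and with $\kappa=1-Q(N)$ for MNL. We put

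$$
K=1/\kappa,\qquad \delta=\max_jP_j(\{j\}).
$$

**Lemma 1.** *Let $B\subseteq S\subseteq T$, and let $Y$ be disjoint from $T$. Then:*

(a) $0\le P_B(S)-P_B(T)\le(K-1)\,[Q(T)-Q(S)]$.

(b) $Q(T\cup Y)-Q(T)\le P_Y(T\cup Y)\le K\,[Q(S\cup Y)-Q(S)]$.

(c) *Adding one product to a set raises $Q$ by at most $\delta$.*

**Proof.** Add the products of $T\setminus S$ to $S$ one at a time. The two assumptions give $P_{T\setminus S}(T)\le K[Q(T)-Q(S)]$. We also have the identity

$$
Q(T)-Q(S)=P_{T\setminus S}(T)-[P_S(S)-P_S(T)].
$$

With regularity, these give (a). Applied to $T\subseteq T\cup Y$ and $S\subseteq S\cup Y$, they give (b), because $P_Y(T\cup Y)\le P_Y(S\cup Y)$. Part (c) follows from the first inequality in (b) and regularity. □

A *fare order* for $r$ is a listing of the products by nonincreasing fare. Its initial segments $A_0=\emptyset,A_1,\dots,A_n$ are the *complete sets*.

**Definition 1.** The *loss from nesting by fare order* is

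$$
L=\max\Big\{\max_{S\subseteq N}R_r(S)-\max_{0\le k\le n}R_r(A_k)\Big\},
$$

where the outer maximum is over all $r\in[0,1]^n$ and all fare orders for $r$.

By continuity, $L$ is also the supremum over vectors of distinct fares, so ties are only a convenience.

This static quantity determines the worst-case loss in the single-leg problem. Suppose a customer arrives in each period with probability $\lambda$. With $t$ periods and $x$ units left, the optimal expected revenue satisfies

$$
V_t(x)=V_{t-1}(x)+\lambda\max_{S\subseteq N}\big\{R_r(S)-Q(S)\,[V_{t-1}(x)-V_{t-1}(x-1)]\big\},
$$

with $V_0(x)=V_t(0)=0$. Let $V_t^F(x)$ be the optimal value when only complete sets may be offered. The following is proved in the appendix.

**Proposition 1.** *For all $r\in[0,1]^n$, $t$ and $x$, we have $V_t(x)-V_t^F(x)\le\lambda tL$. Equality holds for some fare vector and fare order whenever $x\ge t$.*

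## 3. Aggregative Choice Models

**Definition 2.** A model is *aggregative* if there are nonincreasing functions $p_j$ such that $P_j(S)=p_j(Q(S))$ whenever $j\in S$. The *defect* of a model is

$$
D=\max\big\{P_B(T)-P_B(S):\ Q(S)\le Q(T),\ B\subseteq S\cap T\big\}.
$$

In words, $D$ is the most that a group of products can gain from being moved into an offer set whose total sales are at least as high. A model is aggregative if and only if $D=0$.

Independent demand has constant $p_j$, and MNL with weights $w_j$ has $p_j(q)=w_j(1-q)$. More generally, suppose all offered products and the no-purchase option have positive probability. Then Theorem 1 of Ruan et al. (2022) says that a model is an MDM exactly when it is aggregative with strictly decreasing $p_j$. We use this fact only for interpretation.

**Example 1.** In the running example of Talluri and van Ryzin (2004), the full fare sells with probability 0.1 in a set with $Q=0.7$, and with probability 0.3 in a set with $Q=0.8$. Hence $D\ge0.2$.

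### 3.1. An Upper Bound on the Loss

The next proof adapts the majorization argument of Talluri and van Ryzin. When $D=0$, the result is an additive counterpart of the guarantee of Sun et al. (2020).

**Proposition 2.** $L\le\max\{D,\delta\}$.

**Proof.** Fix $r\in[0,1]^n$, a fare order and a set $T$. Let $k$ be the largest index with $Q(A_k)\le Q(T)$. For $i\le k$, taking $B=A_i\cap T$ in Definition 2 gives $P_{A_i}(T)-P_{A_i}(A_k)\le D$. For $i>k$, the same difference is at most $Q(T)-Q(A_k)\le\delta$.

The vector $r$ is a nonnegative combination of the indicator vectors $\mathbf 1_{A_i}$ with total weight at most one. Hence $R_r(T)-R_r(A_k)\le\max\{D,\delta\}$. □

### 3.2. An Exact Converse When No Set Is Skipped

Suppose that $Q$ increases strictly whenever a product is added. Call the model *stepwise nested* if, for every fare vector and fare order, the piecewise linear function through the points $(Q(A_k),R_r(A_k))$ is the least concave majorant of all the points $(Q(S),R_r(S))$. In such a model it is optimal to open products one at a time, in fare order, as the marginal value of capacity falls. These models can be classified exactly (see the appendix for a proof).

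**Theorem 1.** *A regular model with strictly increasing $Q$ is stepwise nested if and only if it is aggregative and each $p_j$ can be chosen to be*

(i) *concave on $[Q(\{j\}),Q(N)]$, and*

(ii) *affine on $[Q(S),Q(S\cup\{k\})]$ whenever $j\in S$ and $k\notin S$.*

*If distinct sets have distinct values of $Q$, this is equivalent to the existence of constants $\alpha_j$ and $\beta_j\ge0$ with $P_j(S)=\alpha_j-\beta_jQ(S)$ for all $j\in S$.*

The affine form covers independent demand and MNL. It also arises from the Markov chain model of Blanchet et al. (2016) when all products share one transition distribution.

Theorem 1 does not settle the general question, because an optimal policy can be nested by fare order and still skip complete sets. Comparing concave majorants then reveals little about the skipped sets. Indeed, we will see in §5 that $L=0$ does not imply $D=0$.

## 4. A Lower Bound on the Loss

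Consider two sets $S$ and $T$ with nearly the same purchase probability. We must show that, if $L$ is small, any group $B\subseteq S\cap T$ sells about equally well in both.

We walk from $S$ to $T$ by small exchanges of products. Each exchange comes from a fare vector chosen to keep $Q$ in a narrow band, and each yields one inequality. The sum of these inequalities involves $P_B(T)-P_B(S)$ and the sales of the exchanged products. We then walk back, using fares that give no special weight to $B$. If the products are exchanged in a suitable order, their sales nearly cancel over the round trip.

### 4.1. One Exchange

**Lemma 2.** *Let $J$, $X$ and $Y$ be disjoint, with $X$ and $Y$ each listed in a given order, and let $B\subseteq J$. Put $Z=J\cup X$ and $G(A)=\kappa P_B(A)+P_J(A)$. For every $\tau\in[0,K]$ there is a set $Z'$ with*

$$
G(Z')-G(Z)+\tau\,[Q(Z')-Q(Z)]\ge-3KL, \tag{2}
$$

*where $Z'$ is either $J$ together with an initial segment of $Y$, or $J\cup Y$ together with an initial segment of $X$. We may take $Z'=J$ if $\tau=0$, and $Z'=Z\cup Y$ if $\tau=K$.*

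**Proof.** Let $r=\kappa\mathbf 1_B+\mathbf 1_J+\tau\mathbf 1_{Z\cup Y}$. No fare exceeds $3K$, and $R_r=G+\tau Q$ on subsets of $Z\cup Y$. Listing $B$, $J\setminus B$, $Y$, $X$ and then the remaining products gives a fare order. So some complete set $A$ has $R_r(A)\ge R_r(Z)-3KL$.

If $A\supseteq Z\cup Y$, replace it by $Z\cup Y$. This removes only products with zero fare, so by regularity revenue does not fall. If $A\subseteq J$, replace it by $J$. Lemma 1(a), applied to $B\cap A$, gives

$$
R_r(J)-R_r(A)\ge\big[1+\tau-\kappa(K-1)\big]\,[Q(J)-Q(A)]\ge0.
$$

The resulting set has the required form.

The choice for $\tau=0$ is valid because $G(J)\ge G(Z)$. The choice for $\tau=K$ is valid by Lemma 1(a), because $(1+\kappa)(K-1)\le K$. □

The important feature is that $Z'$ either omits all of $X$ or contains all of $Y$. We do not control which, but either outcome is progress.

### 4.2. A Round Trip

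Fix a number $q$, and call a set $Z$ *level* if $q-\delta\le Q(Z)\le q$. Fix positive numbers $s\ge\delta$ and $\ell\ge32s$, and put $\omega=\sqrt{s\ell}\ge s$.

Let $S$ and $T$ be level sets whose intersection $I$ has $Q(I)\ge q-\ell$. List $T\setminus S$ as $u_1,\dots,u_{\bar a}$ and $S\setminus T$ as $v_1,\dots,v_{\bar b}$. Define

$$
Z(a,b)=I\cup\{u_1,\dots,u_a\}\cup\{v_1,\dots,v_b\},
$$

$$
\mu(a)=Q(Z(a,0))-Q(I),\qquad \nu(b)=Q(Z(0,b))-Q(I).
$$

Both $\mu$ and $\nu$ are nondecreasing, take values in $[0,\ell]$, and have increments of at most $\delta$.

For $j=u_k$, let

$$
\mathcal Z_j=\big\{Z(a,b):\ a\ge k,\ \ \mu(a)\le\mu(k)+2s,\ \ |Q(Z(a,b))-q|\le3K\omega\big\}.
$$

For $j=v_k$, define $\mathcal Z_j$ in the same way, with the first two conditions replaced by $b\ge k$ and $\nu(b)\le\nu(k)+2s$. Let $h_j$ be the maximum minus the minimum of $P_j$ over $\mathcal Z_j$, or zero if this family is empty. Thus $h_j$ measures how much the sales of $j$ can depend on where in the band it is exchanged.

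The next two lemmas are proved in the appendix.

**Lemma 3.** *Suppose $a_0\le a_1$ and $b_0\le b_1$, and that $S'=Z(a_0,b_1)$ and $T'=Z(a_1,b_0)$ are level. Then for every $B\subseteq I$,*

$$
\kappa\,|P_B(T')-P_B(S')|\le28K^3\omega+24KL\,\ell/s+\sum_{j\in S'\triangle T'}h_j.
$$

The last sum could be large if close substitutes were exchanged at about the same time. A random listing prevents this, except near the start of each list. Call $u_k$ *interior* if $\mu(k)>\ell/(64K)$, and call $v_k$ interior if $\nu(k)>\ell/(64K)$.

**Lemma 4.** *The two lists can be ordered so that the sum of $h_j$ over all interior products is at most $1280K^4\omega$.*

### 4.3. The Main Result

The products that are not interior are handled by repeating the argument at a smaller scale.

**Theorem 2.** *Under Assumptions 1 and 2,*

$$
D\le2700\,\kappa^{-5}\big(L^{1/3}+\delta^{1/2}\big).
$$

**Proof.** We may assume $\delta>0$. Fix $s\ge\delta$, and let $q$ be a value taken by $Q$. Let $f(\ell)$ be the maximum of $|P_B(T)-P_B(S)|$ over level sets $S,T$ with $Q(S\cap T)\ge q-\ell$ and over $B\subseteq S\cap T$. Comparing both sets with their intersection in Lemma 1(a) gives $f(\ell)\le K\ell$.

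We claim that, for $\ell\ge32s$,

$$
f(\ell)\le2f(\ell/16)+1310K^5\sqrt{s\ell}+24K^2L\,\ell/s. \tag{3}
$$

Take $S$, $T$ and $B$ attaining $f(\ell)$. We may assume $Q(I)<q-\ell/16$, since otherwise $f(\ell)\le f(\ell/16)$. Order the lists as in Lemma 4, and let $a_0$ and $b_0$ be the largest indices with $\mu(a_0)\le\ell/(64K)$ and $\nu(b_0)\le\ell/(64K)$. By Lemma 1(b),

$$
Q(Z(a_0,b_0))\le Q(I)+\ell/32<q-\delta.
$$

On the other hand, $Z(a_0,\bar b)\supseteq S$ and $Z(\bar a,b_0)\supseteq T$. By Lemma 1(c), there are therefore $b_1>b_0$ and $a_1>a_0$ such that $S'=Z(a_0,b_1)$ and $T'=Z(a_1,b_0)$ are level.

We have $S\cap S'=Z(0,b_1)$, so Lemma 1(b) gives

$$
Q(S\cap S')\ge Q(S')-\ell/64\ge q-\ell/16.
$$

Hence $|P_B(S)-P_B(S')|\le f(\ell/16)$, and the same holds for $T$ and $T'$. Every product in $S'\triangle T'$ is interior, so Lemmas 3 and 4 bound $|P_B(T')-P_B(S')|$ by the last two terms of (3). This proves the claim.

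It follows that, for all $\ell>0$,

$$
f(\ell)\le2620K^5\sqrt{s\ell}+28K^2L\,\ell/s. \tag{4}
$$

Indeed, (4) follows from $f(\ell)\le K\ell$ when $\ell<32s$. For larger $\ell$, (3) carries it from $\ell/16$ to $\ell$.

Finally, take $S$, $T$ and $B$ attaining $D$, and set $q=Q(T)$. Add products of $T$ to $S$, if necessary, until $S$ is level. This does not increase $P_B(S)$, so $D\le f(1)$. Taking $s=\max\{\delta,L^{2/3}\}$ in (4) completes the proof. □

Theorem 2 and Proposition 2 together give (1) and the following characterization.

**Corollary 1.** *Consider any sequence of regular models that satisfy Assumption 2 with a common $\kappa>0$ and have $\delta\to0$. Then $L\to0$ if and only if $D\to0$.*

This shows how far the MNL result of Talluri and van Ryzin can be extended in this regime. Independence from irrelevant alternatives is not needed, since the functions $p_j$ may have different shapes. But suppose a group of products sells appreciably better in one offer set than in another with the same total sales. Then, for some fares and capacities, every bid price control loses revenue in proportion to the length of the horizon.

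## 5. Sharpness of the Bounds

### 5.1. The Two Exponents

Let $n$ be a multiple of 4, let $U$ be a set of $n/2$ products, and let $m$ be an integer with $1\le m\le n/2$. Define

$$
\varphi(k)=\frac{\big(m^2-(k-n/2)^2\big)^+}{m},\qquad
g(S)=3n+|S|+\frac{\varphi(|S|)}{4}\Big(1+\frac{|S\cap U|}{n}\Big),
$$

and let $P_j(S)=1/g(S)$ for $j\in S$.

Here the composition of an offer set matters only when its size is within $m$ of $n/2$. In that range $\varphi$ is strongly concave. As a result, a set that departs far from fare order is beaten by a larger or a smaller set, and the dependence on composition is hard to exploit (see the appendix for a proof).

**Theorem 3.** *This model satisfies Assumptions 1 and 2 with $\kappa=1/2$, and*

$$
\delta\le\frac1{3n},\qquad D\ge\frac{m}{1600\,n},\qquad L\le\Big(\frac mn\Big)^3.
$$

*Moreover, $L=0$ if $m^2<2n$.*

Letting $n\to\infty$ with $m/n$ fixed and small shows that the exponent $1/3$ in Theorem 2 cannot be increased. Taking $m=\lfloor\sqrt n\rfloor$ gives models in which nesting by fare order is exactly optimal for all fares, while $D$ is at least a constant times $\sqrt\delta$. So the exponent $1/2$ cannot be increased either.

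### 5.2. Two Further Examples

The linear dependence on $D$ in Proposition 2 is also attained.

**Example 2.** In the model above, use $g(S)=3n+|S|+\varepsilon|S\cap U|$ instead, with $0<\varepsilon\le1$. As in the proof of Theorem 3, the assumptions hold with $\kappa=1/2$, and $\delta\le1/(3n)$. For $j\in S$,

$$
P_j(S)=\frac{1-Q(S)-\varepsilon P_U(S)}{3n}.
$$

Since $P_U(S)\le1/4$, this gives $D\le\varepsilon/12$.

Split $N\setminus U$ into halves $B$ and $W$. Give fare 1 to $B$ and fare $(1+\varepsilon)/13$ to the other products, and use the order $B,U,W$. Subsets of $B$ earn at most $1/13$. A set $A\supseteq B$ earns $1/13+\varepsilon|A\cap W|/(13g(A))$. The best complete set is therefore $N$. Comparing it with $B\cup W$ gives

$$
L\ge\frac{\varepsilon}{52}\Big(\frac27-\frac14\Big)=\frac{\varepsilon}{1456}\ge\frac{D}{122}.
$$

The last example shows that Assumption 2 cannot be dropped.

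**Example 3.** Let $n=2m$. Each of the $m$ lowest-numbered products in $S$ (or each product, if $|S|\le m$) sells with probability $1/m$, and the others do not sell. This model is regular and has $\delta=1/m$. Offering the $m$ highest fares is always optimal, so $L=0$. Yet taking $S=N$ and $B=T=\{m+1,\dots,2m\}$ shows that $D=1$.

## 6. Conclusion

For regular models with incomplete recapture and vanishing individual shares, one property decides whether nesting by fare order is nearly optimal for all fares. The sales of any group of open products must be nearly determined by the total probability of purchase. Once the defect $D$ exceeds a large enough multiple of $\sqrt\delta$, the worst-case loss lies between order $D^3$ and order $D$, and both ends occur.

Several questions remain. We do not claim that the models of Theorem 3 are random utility models, and the exponent may be better in that smaller class. The defect measures violations of the inequalities that define aggregative models, and we have not bounded the distance to the nearest such model. Finally, we do not know the correct dependence on $\kappa$.

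## Appendix. Proofs

**Proof of Proposition 1.** We use induction on $t$, the cases $t=0$ and $x=0$ being trivial. Let $v=V_{t-1}(x)-V_{t-1}(x-1)\ge0$, and apply Definition 1 to the fares $(r_j-v)^+$ with the given fare order. From the resulting complete set, delete the products with $r_j\le v$. By regularity, we obtain a complete set $A$ with

$$
R_r(A)-vQ(A)\ge\max_S\{R_r(S)-vQ(S)\}-L.
$$

Offering $A$ now and using the induction hypothesis afterward gives

$$
V_t^F(x)\ge V_{t-1}(x)+\lambda[R_r(A)-vQ(A)]-\lambda(t-1)L\ge V_t(x)-\lambda tL.
$$

If $x\ge t$, then $V_t(x)=\lambda t\max_SR_r(S)$ and $V_t^F(x)=\lambda t\max_kR_r(A_k)$. A maximizer in Definition 1 then gives equality. □

**Proof of Theorem 1.** Suppose the model is stepwise nested, and take $r=\mathbf 1_{\{j\}}$. Let $p_j$ be the least concave majorant of the points $(Q(S),P_j(S))$, restricted to $[Q(\{j\}),Q(N)]$. Every listing that starts with $j$ is a fare order. If $j\in S$ and $k\notin S$, then $S$ and $S\cup\{k\}$ are consecutive complete sets in one such listing. Hence $P_j(S)=p_j(Q(S))$ for all $S\ni j$, and (i) and (ii) hold. Regularity makes $p_j$ nonincreasing.

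Conversely, suppose such functions exist. Extend each $p_j$ to $[0,Q(N)]$ by making it constant on $[0,Q(\{j\})]$. It remains concave and nonnegative, and $P_j(S)\le p_j(Q(S))$ for all $S$. Let $y$ be a convex combination of the vectors $(P_j(S))_{j\in N}$, with coordinate sum $q$. Jensen's inequality gives $y_j\le p_j(q)$.

Given a fare order, let $y^*$ be the combination of two consecutive complete sets $A_{k-1}$ and $A_k$ that has the same sum $q$. By (ii), $y_j^*=p_j(q)$ on $A_{k-1}$, and $y^*$ vanishes outside $A_k$. So the sum of $y^*$ over any complete set is at least that of $y$, and $r\cdot y^*\ge r\cdot y$. Thus the model is stepwise nested.

For the last statement, note that by (ii) every maximal chain from $\{j\}$ to $N$ has a set whose value of $Q$ equals any given interior breakpoint of $p_j$. Two chains that add products in opposite orders have no intermediate set in common. If $Q$ is injective, $p_j$ therefore has no breakpoint. □

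**Proof of Lemma 3.** Cut $u_{a_0+1},\dots,u_{a_1}$ into consecutive blocks, ending a block as soon as $\mu$ has risen by at least $s$ over it or the list runs out. Cut $v_{b_0+1},\dots,v_{b_1}$ in the same way using $\nu$. The rise over a block is at most $2s$, and there are at most $2(\ell/s+1)\le4\ell/s$ blocks in all. By Lemma 1(b), moving $a$ or $b$ across all or part of one block changes $Q(Z(a,b))$ by at most $\sigma=2Ks$.

*The walk.* Start from $Z_0=S'$, and write $e_i=Q(Z_i)-q$. Given $Z_i=Z(a,b)\ne T'$, define three sets:

- $Y_i$ runs from $u_{a+1}$ to the end of its block, and is empty if $a=a_1$.
- $X_i$ runs from the start of the block of $v_b$ up to $v_b$, and is empty if $b=b_0$.
- $J_i=Z_i\setminus X_i$.

List $X_i$ and $Y_i$ by increasing index, and let

$$
\tau(e)=K\min\{1,(-e/\omega)^+\}.
$$

Put $\tau_i=\tau(e_i)$ if both $X_i$ and $Y_i$ are nonempty, $\tau_i=K$ if $X_i$ is empty, and $\tau_i=0$ if $Y_i$ is empty. Obtain $Z_{i+1}$ from Lemma 2, using the stated special choices whenever $\tau_i\in\{0,K\}$.

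The new set again has the form $Z(a,b)$, with $a$ no smaller and $b$ no larger than before. Each step finishes a block, so $Z_M=T'$ for some $M\le4\ell/s$.

*The walk stays in the band.* Since $J_i\subseteq Z_{i+1}\subseteq Z_i\cup Y_i$, we have $|e_{i+1}-e_i|\le\sigma$. While $X_i$ and $Y_i$ are both nonempty, $e_i$ cannot rise if $e_i\ge0$ and cannot fall if $e_i\le-\omega$. Once one of them is empty it stays empty, and $e_i$ moves monotonically to $e_M$. As $e_0,e_M\in[-\delta,0]$, every $e_i$ lies in $[-\omega-\sigma,\sigma]$. This interval has length at most $5K\omega$ and is contained in $[-3K\omega,3K\omega]$.

*The terms involving $\tau_i$.* The function $\tau$ is Lipschitz with constant $K/\omega$, so

$$
\sum_{i<M}\tau(e_i)(e_{i+1}-e_i)\le\int_{e_0}^{e_M}\tau(e)\,de+\frac{MK\sigma^2}{2\omega}\le K\omega+8K^3\omega.
$$

Replacing $\tau(e_i)$ by $\tau_i$ affects only the final monotone stretch, and changes the sum by at most $5K^2\omega$. Summing (2) over the walk therefore gives

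$$
\kappa[P_B(T')-P_B(S')]+\sum_{i<M}[P_{J_i}(Z_{i+1})-P_{J_i}(Z_i)]\ge-E, \tag{A.1}
$$

where $E=14K^3\omega+12KL\ell/s$.

*Telescoping.* We evaluate the sum in (A.1) one product at a time.

- A product $j\in S'\cap T'$ lies in every $J_i$. It contributes $P_j(T')-P_j(S')$.
- For $j\in T'\setminus S'$, let $i(j)$ be the first index with $j\in Z_i$. Then $j\in J_i$ exactly when $i\ge i(j)$, so $j$ contributes $P_j(T')-P_j(Z_{i(j)})$.
- For $j\in S'\setminus T'$, let $i(j)$ be the first index with $j\in X_i$. Then $j\in J_i$ exactly when $i<i(j)$, so $j$ contributes $P_j(Z_{i(j)})-P_j(S')$.

In the last two cases, $Z_{i(j)}$ lies in the band, contains $j$, and contains no product from a later block of the same list. Hence $Z_{i(j)}\in\mathcal Z_j$. Writing $\pi_j=P_j(Z_{i(j)})$, we obtain

$$
\kappa[P_B(T')-P_B(S')]+Q(T')-Q(S')+\sum_{j\in S'\setminus T'}\pi_j-\sum_{j\in T'\setminus S'}\pi_j\ge-E.
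$$

*The return trip.* Interchange the roles of the two lists and walk from $T'$ to $S'$, with $\emptyset$ in place of $B$. This gives

$$
Q(S')-Q(T')+\sum_{j\in T'\setminus S'}\pi'_j-\sum_{j\in S'\setminus T'}\pi'_j\ge-E,
$$

where each $\pi'_j$ is also a value of $P_j$ on $\mathcal Z_j$. Add the two inequalities and use $|\pi_j-\pi'_j|\le h_j$ to get

$$
\kappa[P_B(S')-P_B(T')]\le2E+\sum_{j\in S'\triangle T'}h_j.
$$

The bound for the opposite sign follows by symmetry. □

**Proof of Lemma 4.** Order the two lists independently and uniformly at random. We use backwards analysis, a standard device for random orderings (Seidel 1993).

Fix $k\ge1$, and let $\mathbb E_k$ denote expectation conditional on $u_{k+1},\dots,u_{\bar a}$ and on the whole list $v_1,\dots,v_{\bar b}$. This information determines the set $U_k=\{u_1,\dots,u_k\}$ and every $Z(a,b)$ with $a\ge k$. It therefore determines $\mu(k)$ and the family $\mathcal Z_{u_k}$, while $u_k$ remains uniform on $U_k$.

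Suppose this family is nonempty. Among its members, let $a^+$ be the largest first index, and let $b^-$ and $b^+$ be the smallest and largest second indices. Every member lies between $Z^-=Z(k,b^-)$ and $Z^+=Z(a^+,b^+)$.

Each of $Z^-$ and $Z^+$ differs from some member only in its first index, over a range in which $\mu$ changes by at most $2s$. By Lemma 1(b), both have purchase probability within $3K\omega+2Ks\le5K\omega$ of $q$. Regularity and Lemma 1(a) now give

$$
\mathbb E_k[h_{u_k}]\le\frac{P_{U_k}(Z^-)-P_{U_k}(Z^+)}{k}\le\frac{10K^2\omega}{k}. \tag{A.2}
$$

The final bound also holds if the family is empty.

Next, by Lemma 1(b) and Assumption 2,

$$
\frac{\mu(k)}k\le\frac{P_{U_k}(Z(k,0))}{k}=\mathbb E_k\big[P_{u_k}(Z(k,0))\big]\le K\,\mathbb E_k[\mu(k)-\mu(k-1)].
$$

If $u_k$ is interior, it follows that $1/k\le(64K^2/\ell)\,\mathbb E_k[\mu(k)-\mu(k-1)]$. Substitute this in (A.2), take expectations, and sum over $k$. Since $\mu(\bar a)\le\ell$,

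$$
\mathbb E\sum_{k:\ u_k\text{ interior}}h_{u_k}\le640K^4\omega.
$$

The same bound holds for the other list, so some pair of orderings has a total of at most $1280K^4\omega$. □

**Proof of Theorem 3.** *The assumptions.* We have $0\le\varphi\le m$ and $|\varphi(k+1)-\varphi(k)|\le2$. Adding a product thus changes the last term of $g$ by at most $\frac14(2\cdot\frac32+\frac12)<1$, so it raises $g$ by an amount in $[0,2]$. In particular, the purchase probabilities of the products already offered do not rise.

Since $3n+|S|\le g(S)\le5n$, we have $Q\le1/4$ and $\delta\le1/(3n)$. If $|S|=k$ and $S'=S\cup\{j\}$ with $j\notin S$, then

$$
Q(S')-Q(S)=P_j(S')\Big(1-\frac{k\,[g(S')-g(S)]}{g(S)}\Big)\ge P_j(S')\Big(1-\frac{2k}{3n+k}\Big)\ge\frac{P_j(S')}2.
$$

So both assumptions hold with $\kappa=1/2$.

*The defect.* Take $S=U$, and let $T$ have $n/2$ products, $n/4$ of them in $U$. Then $g(S)-g(T)=m/16$, so $Q(S)\le Q(T)$. With $B=S\cap T$,

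$$
D\ge\frac n4\cdot\frac{m/16}{25n^2}=\frac m{1600\,n}.
$$

*The loss.* Fix $r\in[0,1]^n$ and a fare order. Let $S$ be optimal, with revenue $z$; we may assume $0<z\le1$. Following the usual linearization of a ratio (Dinkelbach 1967), put

$$
\psi(A)=z\,g(A)-\sum_{j\in A}r_j.
$$

Then $\psi\ge0$ and $\psi(S)=0$. Offering $A$ loses $\psi(A)/g(A)\le\psi(A)/(3n)$.

Let $k=|S|$, $d=|S\setminus A_k|$ and $c=m-|k-n/2|$. Because $A_k$ has the largest total fare among sets of size $k$,

$$
\psi(A_k)\le z\,[g(A_k)-g(S)]\le\frac{z\,\varphi(k)\,d}{4n}. \tag{A.3}
$$

So there is no loss if $d=0$ or $c\le0$.

Otherwise, let $i=\min\{d,c\}\ge1$, and choose $X\subseteq S\setminus A_k$ and $Y\subseteq A_k\setminus S$ of size $i$. The total fare of $Y$ is at least that of $X$. Also, $\varphi(k-i)+\varphi(k+i)-2\varphi(k)=-2i^2/m$, because $i\le c$. Therefore

$$
\begin{aligned}
0\le\psi(S\setminus X)+\psi(S\cup Y)&\le z\,[g(S\setminus X)+g(S\cup Y)-2g(S)]\\
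&\le\frac z4\Big(\frac{mi}n-\frac{2i^2}m\Big).
\end{aligned} \tag{A.4}
$$

It follows that $i\le m^2/(2n)$. This is impossible if $m^2<2n$, so $L=0$ in that case.

In general, we claim that some complete set has $\psi\le mi/(4n)$. If $i=d$, this is (A.3). If $i=c$, then one of $S\setminus X$ and $S\cup Y$ has size $n/2\pm m$, where $\varphi$ vanishes. By (A.4), that set has $\psi\le mi/(4n)$. The complete set of the same size has the same value of $g$ and at least as large a total fare, which proves the claim. The loss is thus at most $mi/(12n^2)\le(m/n)^3$. □
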